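# A One-Step Analysis of Private and Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit linear regression under $(\varepsilon,\delta)$-differential privacy when an adversary rewrites a fraction of the labels. Liu, Jain, Kong, Oh, and Suggala showed that gradient descent with adaptively clipped residuals solves this problem with a near-optimal number of samples. We give a shorter proof of their theorem, for the same algorithm. A norm that depends on the number of remaining iterations reduces the convergence analysis to a one-step inequality. One uniform law of large numbers, for truncated functions, controls both the clipped gradient and its clipping threshold, so no resilience theory is needed. The squared error also improves by a factor logarithmic in the condition number.

## 1 Introduction

Differential privacy (DP) limits how much one record can change the distribution of an algorithm's output (Dwork et al., 2006). A basic test of its statistical cost is linear regression. We observe i.i.d. pairs with $y_i=x_i^\top w^*+z_i$, where $x_i\in\mathbb R^d$ has covariance $\Sigma$ with condition number $\kappa$, and $z_i$ has variance $\sigma^2$. The error of an estimate $\hat w$ is $\|\hat w-w^*\|_\Sigma=\|\Sigma^{1/2}(\hat w-w^*)\|$.

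In exponential time, $\tilde O(d/\alpha^2+d/(\varepsilon\alpha))$ samples give error $\alpha\sigma$ (Liu et al., 2022). Varshney et al. (2022) gave an efficient method at the price of polynomial factors in $\kappa$. Liu et al. (2023), whom we cite as LJKOS, reduced this price to $\kappa^{1/2}$ and allowed corrupted labels. Their main result is the subject of this paper.

**Theorem 1** (informal version of Thm. 2). *Alg. 1 is $(\varepsilon,\delta)$-DP. For sub-Weibull data with at most an $\alpha$ fraction of corrupted labels, it reaches error $\tilde O(\alpha\sigma)$ from $n=\tilde O(d/\alpha^2+\kappa^{1/2}d/(\varepsilon\alpha))$ samples.*

**Contributions.** The algorithm and the theorem are due to LJKOS. Our contribution is the proof. Its main step, Lemma E.1, bounds the last iterate by analyzing a single iteration, an approach that LJKOS considered and set aside. We use none of their lemmas. The only outside results are standard DP primitives and general concentration inequalities.

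Sec. 2 describes the model and compares the two proofs. Sec. 3 gives the algorithm and the theorem, including the side conditions that LJKOS state only in their auxiliary results. Sec. 4 states the guarantees for clipping, and Sec. 5 explains the main ideas. Complete proofs are in Apps. C–F.

## 2 Problem formulation and background

**Assumption 1** ($(\Sigma,\sigma^2,w^*,K,a)$-model). The clean samples $(x_i,y_i)$, $i\in[3n]$, are i.i.d. with $y_i=x_i^\top w^*+z_i$. Both $x_i$ and $z_i$ are centered and $(K,a)$-sub-Weibull, with $\mathbb E[x_ix_i^\top]=\Sigma\succ0$, $\mathbb E[z_i^2]=\sigma^2>0$, and $\mathbb E[x_iz_i]=0$. They need not be independent.

**Definition 2.1** (sub-Weibull distribution). A random vector $x$ is $(K,a)$-sub-Weibull if every marginal $Z=\langle v,x\rangle$ with $\mathbb EZ^2=1$ satisfies $\mathbb E\exp\big((Z^2/K^2)^{1/(2a)}\big)\le2$.

The algorithm contains two large constants that LJKOS leave unspecified. We fix any $C_1\ge120$ and $C_2\ge2(15+5a)^{2a}$. Given a target error $\alpha$ and a trimming level $\bar\alpha$, both in $(0,1/10]$, put
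$$\tau=\sqrt{C_2}\,K\log^a\frac1{2\alpha},\qquad \bar\tau=\sqrt{C_2}\,K\log^a\frac1{6\bar\alpha}.$$

**Assumption 2** ($\alpha_{\rm corrupt}$-corruption). After seeing the clean samples, an adversary changes at most an $\alpha_{\rm corrupt}$ fraction of the labels. The observed labels are denoted $\tilde y_i$. The known constant $\bar\alpha$ satisfies $\alpha_{\rm corrupt}\le\bar\alpha$ and $\bar\alpha\bar\tau^2\le1/144$.

**Notations.** We write $\|v\|_P^2=v^\top Pv$ and ${\rm clip}_\theta(v)=v\min\{1,\theta/\|v\|\}$. The average over an index set $U$ is $\hat{\mathbb E}_U$. The symbol $\lesssim$ hides factors depending only on $a$, $C_2$, and the step-size constant $C$ of Thm. 2.

**Background on DP.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in E)+\delta$ for every event $E$, whenever $S'$ is $S$ with one record replaced. App. B lists the primitives we use.

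### 2.1 Comparisons with the prior work

The proof of LJKOS starts from four resilience conditions, imported from Zhu et al. (2019), and from concentration of the empirical covariance. It counts the clipped clean points and bounds the resulting gradient errors. It then expands the whole trajectory and estimates a double sum of cross terms. Finally, it compares the largest errors in consecutive windows of $\kappa$ iterations.

LJKOS explain why the two natural one-step arguments fail. In the $\Sigma$-norm, one loses a factor of $\kappa$. In the Euclidean norm, one learns only that some iterate is accurate.

**What changes in our proof.** With $m$ iterations left and step size $\eta$, we measure $w_t-w^*$ in the norm defined by
$$(\Sigma^{-1}+m\eta I)^{-1}.\tag{1}$$
This norm is nearly a multiple of the Euclidean norm for large $m$, and it is the $\Sigma$-norm at $m=0$. It satisfies a one-step inequality. This removes the trajectory expansion, the cross terms, and the windows.

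We also compare the clipped gradient directly with the population gradient. This removes resilience, the empirical covariance, and the count of clipped points.

## 3 Robust and DP linear regression

### 3.1 Algorithm

We restate Algorithms 1–3 of LJKOS as one procedure. All partitions are uniformly random, with parts of equal size; like LJKOS, we ignore divisibility. The private histogram ${\rm Hist}_q$ returns the left endpoint of an approximately most popular bin $[q^j,q^{j+1})$, as specified in App. B.

> **Algorithm 1** (LJKOS). *Input:* $\{(x_i,\tilde y_i)\}_{i=1}^{3n}$ and $\varepsilon,\delta,T,\eta,\zeta,\alpha,\bar\alpha,K,a$.
>
> 1. Split the indices into $S_1,S_2,S_3$. Set $w_0=0$ and
> $$\delta_0=\frac{\delta}{2T},\quad \varepsilon_0=\frac{\varepsilon}{4\sqrt{T\log(1/\delta_0)}},\quad \zeta_0=\frac\zeta3,\quad k=\Big\lceil\frac{C_1}{\varepsilon_0}\log\frac1{\delta_0\zeta_0}\Big\rceil .$$
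> 2. Split $S_1$ into $k$ blocks. Apply ${\rm Hist}_{2^{1/4}}$ to the block averages of $\|x_i\|^2$ to get $\Gamma$. Set $\Theta=K\sqrt{2\Gamma}\log^a(n/\zeta_0)$.
> 3. For $t=0,\dots,T-1$:
>    - Split $S_2$ into $k$ blocks, and let $b_i=(x_i^\top w_t-\tilde y_i)^2$. In each block, let $\psi$ be the least number exceeded by at most a $3\bar\alpha$ fraction of the $b_i$, and average $b_i\mathbf 1\{b_i\le\psi\}$ over the block.
>    - Apply ${\rm Hist}_2$ to these trimmed means to get $\gamma_t$. Set $\theta_t=6\tau\sqrt{2\gamma_t}$ and $\phi_t=\sqrt{2\log(1.25/\delta_0)}\,\Theta\theta_t/(\varepsilon_0n)$.
>    - Draw $\nu_t\sim\mathcal N(0,I_d)$ and set
>    $$w_{t+1}=w_t-\eta\Big(\hat{\mathbb E}_{S_3}\big[{\rm clip}_\Theta(x)\,{\rm clip}_{\theta_t}(x^\top w_t-\tilde y)\big]+\phi_t\nu_t\Big).$$
> 4. Return $w_T$.

LJKOS analyze trimming at level $\bar\alpha$, while their pseudocode passes $\alpha$ to the trimming routine. We cover both readings, since $\bar\alpha=\alpha$ is allowed.

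### 3.2 Analysis

Throughout, $\delta,\zeta\in(0,1)$, and $C_0$ is a sufficiently large constant depending only on $a$. We work under the side conditions
$$\varepsilon\le1,\qquad \delta_0<\frac1k,\qquad \alpha\tau^2\sqrt{\log(e\kappa)}\le\frac1{170},\qquad n\ge C_0\Big(\frac d{\bar\alpha^2}+\frac k{\bar\alpha}\Big).\tag{2}$$
The original proof needs each of them, up to constants, in the same or a stronger form (Sec. 3.3).

**Theorem 2** (Theorem 4 of LJKOS). *Alg. 1 is $(\varepsilon,\delta)$-DP. Suppose that Assumptions 1 and 2 hold, that $\alpha\ge\alpha_{\rm corrupt}$, and that*
$$n\ge C_0\left(K^2d\log^{2a}\frac{3n}\zeta\,\log\frac3\zeta+\frac{d+\log(3/\zeta)}{\alpha^2}+\frac{K^2d\sqrt T\log(2T/\delta)\log^a(3n/\zeta)}{\varepsilon\alpha}\right).\tag{3}$$
*Let $\eta=1/(C\lambda_{\max}(\Sigma))$ with $C\ge1$, and let $T\ge4C\kappa\log\big(2+\|w^*\|_\Sigma/(\alpha\sigma)\big)$. Then, with probability at least $1-\zeta$ over everything except the $\nu_t$,*
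$$\mathbb E_{\nu_0,\dots,\nu_{T-1}}\|w_T-w^*\|_\Sigma^2\;\lesssim\;K^4\sigma^2\alpha^2\log^{4a}(1/\alpha)\,\log(e\kappa).\tag{4}$$

The proof is in App. E. Taking the smallest allowed $T$ gives Thm. 1.

**Comparisons with the original statement.** Eq. (3) is the sample size of LJKOS with its hidden logarithms written out. Where (4) has $\log(e\kappa)$, their explicit error bound (Lemma H.1) has $\log^2\kappa$.

### 3.3 The side conditions

Theorem 4 of LJKOS does not list (2), but the results from which it is deduced assume the following.

- Their composition lemma (Lemma B.5) assumes $\varepsilon\le0.9$, and their histogram lemma (Lemma B.2) assumes $\delta_0<1/k$.
- Their Lemma H.1 assumes that $K^2\alpha\log^{2a}(1/\alpha)\log\kappa$ is below a small constant. We need only the square root of the last logarithm.
- Their Theorem 5 assumes $\bar\alpha\bar\tau^2\le1/148$ and $n\gtrsim dk/\bar\alpha^2$. We need only a sum in place of the product $dk$.

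Conditions of the last two kinds cannot be dropped. At $\alpha=1/2$ the algorithm has $\theta_t=0$ and never moves. It is also undefined unless $n\ge k$, which (3) does not ensure as $\delta\to0$.

## 4 Adaptive clipping

For $w\in\mathbb R^d$, define
$$D(w)=\Sigma^{1/2}(w-w^*),\qquad s(w)^2=\|D(w)\|^2+\sigma^2 .$$
Thus $s(w)$ is the standard deviation of a clean residual at $w$. We write $D_t=D(w_t)$ and $s_t=s(w_t)$.

**Private scale estimation.** We draw all partitions and all histogram noise before the run begins. The following event is then independent of the Gaussian noise.

**Theorem 3.** *Under the hypotheses of Thm. 2, the following holds with probability at least $1-\zeta/9$, for every $t<T$ and every possible value of $w_t$:*
$$0.75\,{\rm Tr}\,\Sigma\le\Gamma\le1.1\,{\rm Tr}\,\Sigma,\qquad 0.45\,s_t^2\le\gamma_t\le1.1\,s_t^2 .$$
*In particular, $\tau s_t\le\theta_t\le9\tau s_t$.*

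**Accuracy of the clipped gradient.** Any threshold in this range gives a good estimate of the population gradient $\Sigma(w-w^*)$.

**Lemma 4.1.** *Under the hypotheses of Thm. 2, the following holds with probability at least $1-\zeta/9$, for all $w$ and all $\theta\in[\tau s(w),9\tau s(w)]$:*
$$\Big\|\Sigma^{-1/2}\,\hat{\mathbb E}_{S_3}\big[x\,{\rm clip}_\theta(x^\top w-\tilde y)\big]-D(w)\Big\|\le84\,\alpha\tau^2s(w).$$

The proofs are in Apps. C and D.

## 5 Sketch of the main ideas in the analysis

The vector $\xi=(\Sigma^{-1/2}x,\,z/\sigma)\in\mathbb R^{d+1}$ satisfies $\mathbb E[\xi\xi^\top]=I$. For each $w$, the normalized clean and observed residuals are
$$Y=\frac{x^\top w-y}{s(w)}=\langle u,\xi\rangle,\qquad \tilde Y=\frac{x^\top w-\tilde y}{s(w)},\tag{5}$$
where $u=(D(w),-\sigma)/s(w)$ is a unit vector. After truncation, the gradient and the trimmed means are controlled by averages of bounded Lipschitz functions of such marginals. Boundedness limits the effect of the adversary. The Lipschitz property gives concentration uniformly in $w$.

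With $A=\eta\Sigma$, one iteration then reads
$$D_{t+1}=(I-A)D_t-Ae_t-\varphi_tA^{1/2}\nu_t,\qquad \|e_t\|^2+d\varphi_t^2\le r\,(\|D_t\|^2+\sigma^2),\tag{6}$$
where $r=\tilde O(\alpha^2)$. Let $\Phi_m$ be the expected squared error in the norm (1) when $m$ iterations remain, and let $\mu=\lambda_{\min}(A)$. One application of Cauchy–Schwarz gives
$$\Phi_{m-1}\le\Big(1-(1-r)\mu+\frac rm\Big)\Phi_m+\frac{r\sigma^2}m.\tag{7}$$
The contraction forgets all but roughly the last $1/\mu$ iterations. Summing $r\sigma^2/m$ over those gives the final squared error $r\sigma^2\log(1/\mu)$.

## 6 Discussion

The convergence argument uses nothing about regression beyond (6). It therefore applies to any gradient estimator for a quadratic loss with the same relative accuracy. The factor $\kappa^{1/2}$ in the sample size enters only through the composition of $T=\tilde O(\kappa)$ private steps. We have not treated the heavy-tailed extension of LJKOS, which is a separate theorem.

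# Appendix

## A Related work

**DP linear regression.** The closest simplification is by Brown et al. (2024a). They analyze gradient descent with a fixed clipping threshold, for isotropic Gaussian covariates, $\|w^*\|\le1$, and clean labels. Brown et al. (2024b) and Anderson et al. (2025) remove the dependence on $\kappa$ with different algorithms, for outlier-free data and for Gaussian covariates respectively. Chang et al. (2026) study private Huber regression with heavy-tailed noise. These results do not imply Thm. 2, and we know of no earlier proof of it besides that of LJKOS.

**Robust estimation.** The form of the bound in Lemma 4.1 comes from LJKOS, who prove its analogue around the empirical covariance. Viewing a gradient estimate as an inexact population gradient is standard (Prasad et al., 2020; Stankewitz et al., 2021). Our combination of truncation, contraction, and Talagrand's inequality follows the trimmed-mean analysis of Lugosi and Mendelson (2021); see also Oliveira and Resende (2023). Allowing a minority of inaccurate blocks is the median-of-means principle.

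**Last-iterate analysis.** Time-dependent potentials are a familiar tool for gradient methods (Bansal and Gupta, 2019). Harmonic weights appear in the last-iterate bounds of Shamir and Zhang (2013) and in the trajectory expansion of LJKOS. We have not seen the potential (1) used for this problem.

## B Preliminaries on differential privacy

**Lemma B.1** (Gaussian mechanism; Dwork and Roth, 2014, Theorem 3.22). *Let $\varepsilon'<1$. Adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta')}/\varepsilon'$ to each coordinate of a query with $\ell_2$-sensitivity at most $\Delta$ is $(\varepsilon',\delta')$-DP.*

The procedure ${\rm Hist}_q$ places $k$ numbers into the bins $\{0\}$ and $[q^j,q^{j+1})$, $j\in\mathbb Z$. It adds independent Laplace noise of scale $2/\varepsilon_0$ to each nonzero count, and discards noisy counts below $1+(2/\varepsilon_0)\log(2/\delta_0)$. It returns the left endpoint of the bin with the largest remaining count. If no bin remains, the algorithm aborts. To draw the noise in advance, we draw $k$ Laplace variables per call and assign them to the nonempty bins from left to right.

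**Lemma B.2** (private histogram; Karwa and Vadhan, 2018, Lemma 2.3). *For $\delta_0<1/k$, ${\rm Hist}_q$ is $(\varepsilon_0,\delta_0)$-DP.*

**Lemma B.3** (composition; Kairouz et al., 2015). *For any $\delta''\in(0,1)$, the adaptive composition of $T$ mechanisms that are each $(\varepsilon',\delta')$-DP is $\big(T\varepsilon'^2/2+\varepsilon'\sqrt{2T\log(1/\delta'')},\;T\delta'+\delta''\big)$-DP.*

## C Proof of Theorem 3 on the private scale estimation

This appendix and the next use the tail bound (11) and the uniform law of Lemma F.2, both proved independently in App. F. We will exclude three events of probability at most $\zeta/27$ each. For this, note that $2T\le1/\delta_0$ and that the choice of $k$ gives
$$e^{-k/40}\le e^{-\varepsilon_0k/40}\le\delta_0^3\,\zeta/27.\tag{8}$$

**Step 1: It suffices that most blocks are accurate.** There are $(T+1)k\le\delta_0^{-2}$ Laplace variables. By (8), all have magnitude at most $k/20$, except with probability $\zeta/27$.

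Suppose that at least $0.85k$ inputs to ${\rm Hist}_q$ lie in $J=[0.9m,1.1m]$, where $m>0$ and $q\ge2^{1/4}$. Since $J$ meets at most three bins, one of them has noisy count at least $0.23k$. The discarding threshold is at most $0.2k$, and so is the noisy count of any bin disjoint from $J$. The selected bin therefore meets $J$, and the output lies in $[0.9m/q,\,1.1m]$. It remains to verify the supposition for $m={\rm Tr}\,\Sigma$ and for $m=s_t^2$.

**Step 2: The norm estimator.** Split $Q=\|x\|^2/{\rm Tr}\,\Sigma$ according to whether $Q\le\bar\tau^2/2$. The lower part has variance at most $\bar\tau^2/2\le1/\bar\alpha$. By (11), the upper part has mean at most $\bar\alpha^2\bar\tau^2/2\le1/2880$. So, by (2), each block $G$ satisfies
$$\mathbb E\big|\hat{\mathbb E}_GQ-1\big|\le\sqrt{k/(\bar\alpha n)}+2/2880\le1/1000 .$$
By Markov's inequality, a block average misses $[0.9,1.1]$ with probability at most $0.01$. The blocks are independent. By Hoeffding's inequality, more than $0.15k$ of them miss with probability at most $e^{-2(0.14)^2k}\le\zeta/27$.

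**Step 3: The distance estimator.** Let $M=2\bar\tau^2\le1/(72\bar\alpha)$, and define
$$h_1(p)=\min\{(p^2/\bar\tau^2-1)_+,\,1\},\qquad h_2(p)=\min\{p^2,M\}.$$
Then $\mathbf 1\{p^2\ge M\}\le h_1(p)\le\mathbf 1\{|p|>\bar\tau\}$. With $Y$ as in (5), Eq. (11) gives $\mathbb Eh_1(Y)\le\bar\alpha^2$ and $|\mathbb Eh_2(Y)-1|\le1/1440$.

Let $U$ be a union of at least $k/20$ blocks from one round. There are at most $T2^k$ choices, and each is a uniformly random set of at least $n/20$ indices. We claim that, except with probability $5e^{-2k}$, at most a $2\bar\alpha$ fraction of $U$ is corrupted and, for all $w$,
$$|(\hat{\mathbb E}_U-\mathbb E)h_1(Y)|\le\bar\alpha/2,\qquad |(\hat{\mathbb E}_U-\mathbb E)h_2(Y)|\le1/100 .$$
The corruption bound fails with probability at most $e^{-\bar\alpha|U|/3}\le e^{-2k}$, by the Chernoff bound, which also holds without replacement (Hoeffding, 1963). The other two bounds follow from (2) and Lemma F.2 with $\omega=2k$. The parameters $(L,V,R)$ are $(3,\bar\alpha^2,1)$ for $h_1$ and $(2\sqrt M,M,M)$ for $h_2$. By (8), the union bound over $U$ costs $5T2^ke^{-2k}\le\zeta/27$.

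Corruption moves the two averages by at most $2\bar\alpha$ and $2\bar\alpha M\le1/36$. Hence, for all such $U$ and all $w$,
$$\hat{\mathbb E}_Uh_1(\tilde Y)<3\bar\alpha,\qquad \hat{\mathbb E}_Uh_2(\tilde Y)>0.95,\qquad \hat{\mathbb E}_Uh_2(\tilde Y)<1.05 .$$
If $k/20$ or more blocks violated the same one of these inequalities, so would their union. Thus, in each round and for each $w$, at least $0.85k$ blocks satisfy all three.

On such a block, the first inequality gives $\psi\le Ms(w)^2$. The trimmed mean divided by $s(w)^2$ is then the average of $h_2(\tilde Y)$ with at most a $3\bar\alpha$ fraction of its terms set to zero. It therefore lies in $[0.95-3\bar\alpha M,\,1.05]\subset[0.9,1.1]$. ∎

## D Proof of Lemma 4.1 on the clipped gradient

Write $\hat{\mathbb E}=\hat{\mathbb E}_{S_3}$. Let $\omega=\log(54/\zeta)$ and $R=K\sqrt{d+1}\log^a(54n/\zeta)$. By Lemma F.1, $\|\xi_i\|\le R$ for all $i\in S_3$, except with probability $\zeta/27$. By (3) and the AM–GM inequality,
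$$n\gtrsim C_0\big(R^2\omega+(d+\omega)/\alpha^2\big)\ge C_0R\omega/\alpha .$$

Apply Lemma F.2 to $\min\{(|p|-\tau)_+,R\}$, with parameters $(1,1,R)$, and to ${\rm clip}_\tau(p)\,{\rm clip}_\tau(q)$, with parameters $(\sqrt2\tau,\tau^2,\tau^2)$. Except with further probability $2\zeta/27$, all $u,v$ in the unit ball satisfy
$$\hat{\mathbb E}\,(|\langle v,\xi\rangle|-\tau)_+\le2\alpha\tau,\qquad \big|(\hat{\mathbb E}-\mathbb E)\big[{\rm clip}_\tau\langle v,\xi\rangle\,{\rm clip}_\tau\langle u,\xi\rangle\big]\big|\le\alpha\tau^2 .\tag{9}$$
The first bound also uses that $(|\langle v,\xi\rangle|-\tau)_+$ has $L^2$ norm at most $\alpha\tau$, by (11).

Now fix $w$ and $\theta=c\tau s(w)$ with $1\le c\le9$. For a unit vector $v\in\mathbb R^d$, let $X=\langle(v,0),\xi\rangle$ and $X'={\rm clip}_\tau X$. Take $Y,\tilde Y$ from (5). The inner product of $v$ with the vector in the lemma is
$$s(w)\big(\hat{\mathbb E}[X\,{\rm clip}_{c\tau}\tilde Y]-\mathbb E[XY]\big).$$
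We pass from the first term in parentheses to the second by four replacements.

1. Replace $X$ by $X'$. By (9), this costs at most $9\tau\cdot2\alpha\tau=18\alpha\tau^2$.
2. Replace $\tilde Y$ by $Y$. At most $3\alpha n$ terms change, each by at most $18\tau^2$. This costs at most $54\alpha\tau^2$.
3. Replace $\hat{\mathbb E}$ by $\mathbb E$. Since ${\rm clip}_{c\tau}Y=c\,{\rm clip}_\tau\langle u/c,\xi\rangle$, Eq. (9) bounds the cost by $9\alpha\tau^2$.
4. Remove both clips. Each removal changes one factor by at most $\alpha\tau$ in $L^2$, while the other factor has $L^2$ norm at most one. This costs at most $2\alpha\tau\le3\alpha\tau^2$.

The total is $84\alpha\tau^2$. Taking the supremum over $v$ proves the lemma. ∎

## E Proof of Theorem 2 on the analysis of Algorithm 1

The following lemma is the whole convergence analysis.

**Lemma E.1.** *Let $0\prec\mu I\preceq A\preceq I$ and $0\le r\le1/4$. Suppose (6) holds, where $D_0$ is fixed, the $\nu_t$ are independent standard Gaussian vectors, and $e_t,\varphi_t$ are functions of $\nu_0,\dots,\nu_{t-1}$. Then*
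$$\mathbb E\|D_T\|^2\le\mu^{-r}\Big(e^{-\mu T/2}\|D_0\|^2+r\sigma^2\log\frac9\mu\Big).$$

*Proof.* Let $P_m=(I+mA)^{-1}$ and $\Phi_m=\mathbb E\|D_{T-m}\|_{P_m}^2$. Then $\Phi_0=\mathbb E\|D_T\|^2$ and $\Phi_T\le\|D_0\|^2$.

For $m\ge1$ and $\lambda\in[0,1]$, we have the identity $(1-\lambda)(1+m\lambda)+m\lambda^2=1+(m-1)\lambda$. Cauchy–Schwarz therefore gives, for all real $p,q$,
$$\frac{((1-\lambda)p-\lambda q)^2}{1+(m-1)\lambda}\le\frac{(1-\lambda)p^2}{1+m\lambda}+\frac{q^2}m.\tag{10}$$
Also $\lambda/(1+(m-1)\lambda)\le1/m$, so ${\rm Tr}(AP_{m-1})\le d/m$. Put $t=T-m$ and apply (10) in an eigenbasis of $A$:
$$\begin{aligned}
\mathbb E_{\nu_t}\|D_{t+1}\|_{P_{m-1}}^2&=\|(I-A)D_t-Ae_t\|_{P_{m-1}}^2+\varphi_t^2\,{\rm Tr}(AP_{m-1})\\
&\le D_t^\top(I-A)P_mD_t+\frac{\|e_t\|^2+d\varphi_t^2}m\\
&\le D_t^\top\Big(I-(1-r)A+\frac rmI\Big)P_mD_t+\frac{r\sigma^2}m .
\end{aligned}$$
The last line uses (6) and $I/m=(A+I/m)P_m$. Since $A\succeq\mu I$, taking expectations proves (7).

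It remains to solve this scalar recursion. For $j\ge1$ we have $\sum_{m\le j}1/m\le1+\log j\le\mu j+\log(1/\mu)$. Hence, for all $j\ge0$,
$$\prod_{m=1}^j\Big(1-(1-r)\mu+\frac rm\Big)\le\mu^{-r}e^{-(1-2r)\mu j}\le\mu^{-r}e^{-\mu j/2}.$$
It follows that
$$\Phi_0\le\mu^{-r}\Big(e^{-\mu T/2}\Phi_T+r\sigma^2\sum_{m\ge1}\frac{e^{-\mu(m-1)/2}}m\Big).$$
The sum is at most $1-\log(1-e^{-\mu/2})\le\log(9/\mu)$. ∎

*Proof of Theorem 2.*

**Step 1: Privacy.** Fix the partitions and replace one record. If it lies in $S_1$ or $S_2$, it changes one input of each histogram that reads that part, so Lemma B.2 applies. If it lies in $S_3$, it moves each clipped gradient by at most $2\Theta\theta_t/n$, so each update is $(2\varepsilon_0,\delta_0)$-DP by Lemma B.1.

Given the earlier outputs, the steps that read the other two parts are unaffected. We are therefore composing at most $T$ mechanisms, each $(2\varepsilon_0,\delta_0)$-DP. Lemma B.3 with $\delta''=\delta/2$ gives privacy parameters at most
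$$\frac{\varepsilon^2}{8\log(1/\delta_0)}+\frac\varepsilon{\sqrt2}\le\varepsilon\qquad\text{and}\qquad T\delta_0+\frac\delta2=\delta .$$

**Step 2: Accuracy.** By Lemma F.1, except with probability $2\zeta/3$, every $i\in S_3$ has $\|x_i\|^2\le K^2\,{\rm Tr}(\Sigma)\log^{2a}(n/\zeta_0)$. This event and those of Thm. 3 and Lemma 4.1 hold together with probability at least $1-\zeta$. None of them involves the $\nu_t$. Fix an outcome in their intersection.

Since $2\Gamma\ge{\rm Tr}\,\Sigma$, no covariate is clipped. By Thm. 3 and Lemma 4.1, the clipped gradient in round $t$ equals $\Sigma^{1/2}(D_t+e_t)$ with $\|e_t\|\le84\alpha\tau^2s_t$. Multiplying the update by $\Sigma^{1/2}$ gives the recursion in (6), with $A=\eta\Sigma$ and $\varphi_t=\sqrt\eta\,\phi_t$.

For the noise, we use $\eta\Gamma\le1.1d$, $\theta_t\le9\tau s_t$, and (3):
$$\sqrt d\,\varphi_t\lesssim\frac{Kd\sqrt T\log(2T/\delta)\log^a(3n/\zeta)}{\varepsilon n}\,\tau s_t\le\frac{\alpha\tau s_t}{C_0K}.$$
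The implied constant here is absolute. By Lemma F.1, $K$ and $\tau$ are bounded below, so $\sqrt d\,\varphi_t\le\alpha\tau^2s_t$ for large $C_0$. Thus (6) holds with $r=(85\alpha\tau^2)^2$.

By (2), $r\log(e\kappa)\le1/4$. With $\mu=1/(C\kappa)$, this gives $\mu^{-r}\le(eC)^{1/4}$. The choice of $T$ gives $e^{-\mu T/2}\|D_0\|^2\le\alpha^2\sigma^2$. Lemma E.1 now yields $\mathbb E\|D_T\|^2\lesssim\alpha^2\tau^4\sigma^2\log(e\kappa)$, which implies (4). ∎

## F Technical lemmas

**Lemma F.1** (tails). *Let $Q$ be $\|x\|^2/{\rm Tr}\,\Sigma$, or $\|\xi\|^2/(d+1)$, or $\langle u,\xi\rangle^2/2$ with $\|u\|\le1$. For $t\ge2a$ and $M=K^2t^{2a}$,*
$$\mathbb P(Q>M)\le\mathbb E[Q\mathbf 1\{Q>M\}]/M\le2e^{-t}.$$
*In particular,*
$$\mathbb E[2Q\,\mathbf 1\{2Q>\tau^2\}]\le\alpha^2\tau^2,\qquad \mathbb E[2Q\,\mathbf 1\{2Q>\bar\tau^2\}]\le\bar\alpha^2\bar\tau^2.\tag{11}$$
*Moreover, $\tau,\bar\tau\ge0.99$, and $K$ is at least a positive constant depending only on $a$.*

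*Proof.* In each case, $Q$ is at most a convex combination of variables $Z^2$, where $Z$ is a unit-variance marginal of $x$ or of $z$. In the third case this follows from Cauchy–Schwarz.

Put $p=t/(2a)\ge1$ and $W=(Z^2/K^2)^{1/(2a)}$. Then $(Z^2/M)^p=(W/t)^t\le e^{W-t}$. Jensen's inequality and Definition 2.1 give $\mathbb E(Q/M)^p\le2e^{-t}$, which implies the first claim. Taking $p=1$ and $\mathbb EQ=1$ gives the lower bound on $K$.

For $\beta\le1/10$, we have $\log(1/(6\beta))\ge\frac15\log(1/\beta)$. By the choice of $C_2$, the level $M=\tau^2/2$ therefore corresponds to $t\ge(3+a)\log(1/\alpha)$. Then $t\ge2a$ and $2e^{-t}\le\alpha^2$, which proves the first part of (11). For a unit vector $u$, it follows that $1=\mathbb E\langle u,\xi\rangle^2\le(1+\alpha^2)\tau^2$, so $\tau\ge0.99$. The same argument applies to $\bar\alpha$ and $\bar\tau$. ∎

In Apps. D and E we use the first claim with $t\ge\log n$, which exceeds $2a$ because $n\ge C_0$.

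**Lemma F.2** (uniform law). *Let $f:\mathbb R^2\to[-R,R]$ be $L$-Lipschitz. For $\|u\|,\|v\|\le1$, let $f_{u,v}=f(\langle u,\xi\rangle,\langle v,\xi\rangle)$, and suppose $\mathbb Ef_{u,v}^2\le V$. Let $U$ be a set of $m$ indices chosen independently of the data. With probability at least $1-2e^{-\omega}$,*
$$\sup_{u,v}\big|(\hat{\mathbb E}_U-\mathbb E)f_{u,v}\big|\le12L\sqrt{\frac{d+1}m}+\sqrt{\frac{2V\omega}m}+\frac{3R\omega}m .$$

*Proof.* Let $Z=\sup_{u,v}(\hat{\mathbb E}_U-\mathbb E)f_{u,v}$. By continuity, we may restrict the supremum to a countable set. Let $\epsilon_i,\epsilon_i'$ be independent random signs. The contraction inequality (Maurer, 2016, Corollary 4) states that, over any family of sequences $(p_i,q_i)_i$,
$$\mathbb E\sup\sum_i\epsilon_if(p_i,q_i)\le\sqrt2L\;\mathbb E\sup\sum_i(\epsilon_ip_i+\epsilon_i'q_i).$$
Symmetrization, contraction, and $\mathbb E\|\xi\|^2=d+1$ give
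$$\mathbb EZ\le\frac2m\,\mathbb E\sup_{u,v}\sum_{i\in U}\epsilon_if_{u,v}(\xi_i)\le\frac{4\sqrt2L}m\,\mathbb E\Big\|\sum_{i\in U}\epsilon_i\xi_i\Big\|\le4\sqrt2L\sqrt{\frac{d+1}m}.$$
Talagrand's inequality, in the form of Bousquet (2002), concerns the supremum $Z$ of the empirical averages of countably many centered functions, each bounded by $b$ and of variance at most $V$. It states that, with probability at least $1-e^{-\omega}$,
$$Z\le\mathbb EZ+\sqrt{2\omega(V+2b\,\mathbb EZ)/m}+b\omega/(3m).$$
With $b=2R$, the right side is at most $2\mathbb EZ+\sqrt{2V\omega/m}+3R\omega/m$. Applying this to $f$ and to $-f$ completes the proof. ∎
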